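\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=27mm]{geometry}

\theoremstyle{definition}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\oP}{\mathrm{o}_{\mathrm{P}}}
\newcommand{\OP}{\mathrm{O}_{\mathrm{P}}}
\newcommand{\tr}{\mathrm{tr}}

\title{A Short Derivation of the Doubly Robust Criterion\\ by Factorizing Its Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Propensity score analysis is often carried out with two working models, one of which may be wrong. The doubly robust criterion of Baba and Ninomiya (2021) selects a regression structure in this situation, and its penalty rests on a formula for the asymptotic bias of a weighted log-likelihood. We give a short, self-contained proof of that formula. The statistic that defines the bias is shown to be exactly the inner product of two sample averages, neither of which is affected to first order by parameter estimation. The formula then follows from the central limit theorem, with no second-order expansion of the likelihood, no inversion of a block matrix and no double sums. The proof covers any number of treatments, general target populations and misspecification of either working model. It also shows that the printed formula needs three corrections, which we confirm in a Gaussian example.

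\medskip\noindent
Keywords: Asymptotic bias; Double robustness; Information criterion; Neyman orthogonality; Propensity score analysis
\end{abstract}

\section{Introduction}

In an observational study, each unit reveals its outcome under just one of several treatments, and the treatment it receives depends on variables that also influence the outcome. A model for the potential outcomes is therefore usually fitted with weights built from the propensity score. Doubly robust estimation (Scharfstein et al.\ 1999; Bang and Robins 2005) adds a working model for the outcome, and remains consistent if one of the two working models is right.

For example, let the treatment be a dose $h$, and let the log-odds of response be a polynomial in $h$. To choose its degree, one may compare the weighted log-likelihoods of the fitted polynomials. Each of these values is optimistic, because the same data serve for fitting and for assessment. An information criterion has to measure this bias.

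Platt et al.\ (2013) combined the weighted log-likelihood with the penalty of AIC. Baba et al.\ (2017) evaluated the bias for linear models. Baba and Ninomiya (2021), referred to as BN below, treated general likelihoods and target populations. Their main result, Theorem~3, gives the asymptotic bias when only one working model is correct. Their proof expands the likelihood, inverts the $3\times3$ block Jacobian of the estimating equations, and examines three of its blocks by separate conditioning arguments. It then inserts the resulting representation of the estimator into the expansion and evaluates three double sums. Related criteria have since been derived for sparse estimation (Ninomiya 2022) and difference-in-differences (Baba and Ninomiya 2025).

The answer is a covariance between an influence function and a score, a form known from the generalized information criterion of Konishi and Kitagawa (1996). Iyengar et al.\ (2023) obtain corrections of this kind for general losses by a second-order Taylor analysis, and D{\ae}hlen et al.\ (2026) study the corresponding difference between cross-validated and training errors for Z-estimators. To reach the formula of BN by such a route, one needs both the general expansion and a calculation of the influence function.

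Our proof replaces these two steps by an identity. The bias statistic is the inner product of two sample averages evaluated at the estimator; see \eqref{factor}. In each average the summand has zero expected derivative, by construction in the first and by symmetry in the second. One mean value estimate therefore removes the estimator from both. Beyond that estimate, only the law of large numbers and the central limit theorem are needed.

The ingredients are classical, and what we contribute is their combination in \eqref{factor}. The first factor uses the orthogonalization of Neyman (1959), and its value at the limiting parameter is the usual two-step influence function (Newey and McFadden 1994, Section~6), which BN also obtain. The second factor is the integrated gradient of Hadamard's lemma. That a zero expected derivative makes estimation harmless is the principle of Randles (1982); see also Pierce (1982). For double robustness we use the familiar product form of the error (see, e.g., Rotnitzky et al.\ 2021). Everything required from these sources is proved below.

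Section~\ref{sec2} fixes the model and the quantity to be evaluated. Section~\ref{sec3} contains the whole proof, with each statement placed after its derivation. Section~\ref{sec4} compares the result with the formula printed in BN and shows by example that the differences are necessary. Section~\ref{sec5} records other cases covered by the argument, and Section~\ref{sec6} concludes.

\section{Preparation}\label{sec2}

\subsection{Model and assumption}

For $h=1,\ldots,H$, let $y^{(h)}$ be the potential outcome and $t^{(h)}\in\{0,1\}$ the indicator of treatment $h$, with $\sum_h t^{(h)}=1$. Let $z$ be the confounder and put $\pi^{(h)}=\E(t^{(h)}\mid z)$. We assume weak ignorability: for each $h$, the variables $y^{(h)}$ and $t^{(h)}$ are independent given $z$. Write $u$ for all the variables of one unit. The sample $u_1,\ldots,u_N$ and a second sample $\tilde u_1,\ldots,\tilde u_N$ consist of $2N$ independent copies of $u$, and $\PN$ denotes the average over the $N$ pairs $(u_i,\tilde u_i)$.

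The model of interest is $f(y^{(h)}\mid x^{(h)};\theta)$, where $x^{(h)}$ consists of components of $z$ and constants. We use $\partial$ for the gradient of a scalar or the Jacobian of a vector, and a prime for transposition. Given constants $d^{(1)},\ldots,d^{(H)}$ specifying the target population, put
\[
s^{(h)}(\theta)=\partial_\theta\log f(y^{(h)}\mid x^{(h)};\theta),\qquad
\delta=\sum_k d^{(k)}\pi^{(k)},\qquad
M(\theta)=\sum_h\E\{\delta\, s^{(h)}(\theta)\}.
\]
The target $\theta^*$ is the zero of $M$, assumed unique.\footnote{BN use the defining equation in this form in their (11). Their (1) has $t^{(k)}$ in place of $\pi^{(k)}$. The two forms agree if $H=2$, if the $d^{(k)}$ are equal, or if each $y^{(h)}$ is independent of the whole assignment vector given $z$.}

\subsection{Doubly robust estimation}

Let $e^{(h)}(z;\alpha)>0$ be a working model for $\pi^{(h)}$, and let $p^{(h)}(y^{(h)}\mid z;\beta)$ be a working model for the conditional density of $y^{(h)}$. Their scores are $a^{(h)}=\partial_\alpha\log e^{(h)}$ and $c^{(h)}=\partial_\beta\log p^{(h)}$. The weights are $w^{(h)}(\alpha)=\sum_k d^{(k)}e^{(k)}(z;\alpha)/e^{(h)}(z;\alpha)$. Let $\mu^{(h)}(\theta,\beta)$ be the mean of $s^{(h)}(\theta)$ under $p^{(h)}(\cdot\mid z;\beta)$; this function of $z$ is written $\partial g^{(h)}/\partial\theta$ in BN.

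The estimator $\hat\gamma=(\hat\theta,\hat\alpha,\hat\beta)$ of $\gamma=(\theta,\alpha,\beta)$ is a zero of $\PN\psi(\gamma)$, where $\psi$ stacks
\begin{gather*}
m(\gamma)=\sum_h\Big[t^{(h)}w^{(h)}(\alpha)\{s^{(h)}(\theta)-\mu^{(h)}(\theta,\beta)\}
+\sum_k d^{(k)}t^{(k)}\mu^{(h)}(\theta,\beta)\Big],\\
a(\alpha)=\sum_h t^{(h)}a^{(h)}(\alpha),\qquad
c(\beta)=\sum_h t^{(h)}c^{(h)}(\beta).
\end{gather*}
Its limit is denoted by $\gamma^\dagger=(\theta^\dagger,\alpha^\dagger,\beta^\dagger)$. \emph{From now on, a function or derivative written without its parameter is evaluated at $\gamma^\dagger$.} The assignment model is called correct if $e^{(h)}=\pi^{(h)}$ for all $h$. The outcome model is called correct if $p^{(h)}$ is the true conditional density for all $h$.

\subsection{Bias and regularity conditions}

The weighted log-likelihood of one unit and its gradient are
\[
L(u;\theta)=\sum_h t^{(h)}w^{(h)}(\alpha^\dagger)\log f(y^{(h)}\mid x^{(h)};\theta),
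\qquad S(u;\theta)=\partial_\theta L(u;\theta).
\]
The risk is $-2\sum_i\E L(\tilde u_i;\hat\theta)$. Following (8) of BN, the \emph{asymptotic bias} of its naive estimate is $\E(b^{\rm limit})$, where $b^{\rm limit}$ is the limit in distribution of
\begin{equation}\label{bN}
b_N=-2\sum_{i=1}^N\big[\{L(u_i;\hat\theta)-L(u_i;\theta^\dagger)\}
-\{L(\tilde u_i;\hat\theta)-L(\tilde u_i;\theta^\dagger)\}\big].
\end{equation}
BN write $\theta^*$ for $\theta^\dagger$ here, and we shall prove that the two are equal under their hypothesis.

BN leave the regularity conditions implicit, and we use the standard ones. Fix a small closed ball $U$ centred at $\gamma^\dagger$. Call a function of the data and $\gamma$ \emph{smooth} if it is integrable at $\gamma^\dagger$ and continuously differentiable on $U$, with derivative bounded on $U$ by an integrable variable. The expectation of a smooth function may be differentiated under the integral sign.
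\begin{itemize}
\item[(C1)] $\hat\gamma\to\gamma^\dagger$ in probability, and $\PN\psi(\hat\gamma)=0$ with probability tending to one.
\item[(C2)] $\psi$, $S$ and the $s^{(h)}$ are smooth, and $\psi$ and $S$ are square integrable at $\gamma^\dagger$.
\item[(C3)] $A=-\E(\partial_\theta m)$, $I_1=-\E(\partial_\alpha a)$ and $I_2=-\E(\partial_\beta c)$ are nonsingular.
\end{itemize}
The bias will be expressed through
\begin{equation}\label{defs}
\begin{gathered}
C_1=A^{-1}\E(\partial_\alpha m)I_1^{-1},\qquad C_2=A^{-1}\E(\partial_\beta m)I_2^{-1},\\
B=\E(SS'),\qquad D_1=\E\{(m-S)S'\},\qquad D_2=\E(S'C_1a),\qquad D_3=\E(S'C_2c).
\end{gathered}
\end{equation}

\section{Doubly robust criterion}\label{sec3}

We work on the event that $\hat\gamma\in U$ and $\PN\psi(\hat\gamma)=0$. Its probability tends to one, so this does not affect limits in distribution.

\subsection{Averages unaffected by estimation}\label{sec31}

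Let $F(u,\tilde u;\gamma)$ be smooth, and for small $\varepsilon>0$ put $\omega_\varepsilon=\sup_{\|\gamma-\gamma^\dagger\|\le\varepsilon}\|\partial_\gamma F(\gamma)-\partial_\gamma F\|$. When $\|\hat\gamma-\gamma^\dagger\|\le\varepsilon$, the mean value inequality gives
\[
\|\PN F(\hat\gamma)-\PN F-(\PN\partial_\gamma F)(\hat\gamma-\gamma^\dagger)\|
\le(\PN\omega_\varepsilon)\|\hat\gamma-\gamma^\dagger\|.
\]
The law of large numbers applies to $\partial_\gamma F$ and $\omega_\varepsilon$, and $\E\omega_\varepsilon\to0$ as $\varepsilon\to0$ by dominated convergence. Hence
\begin{equation}\label{mv}
\PN F(\hat\gamma)-\PN F=\E(\partial_\gamma F)(\hat\gamma-\gamma^\dagger)+\oP(\|\hat\gamma-\gamma^\dagger\|).
\end{equation}
For $F=\psi$, the left side is $-\PN\psi$ and the right side tends to zero in probability. Thus $\E\psi=0$, and $\PN\psi=\OP(N^{-1/2})$ by (C2). The matrix $\E(\partial_\gamma\psi)$ is block triangular with nonsingular diagonal blocks, so $\hat\gamma-\gamma^\dagger=\OP(N^{-1/2})$. Putting this rate back into \eqref{mv} proves the lemma.

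\begin{lemma}
Under (C1)--(C3), $\E\psi=0$, and every smooth $F$ with $\E(\partial_\gamma F)=0$ satisfies
\[
\sqrt N\,\PN F(\hat\gamma)=\sqrt N\,\PN F+\oP(1).
\]
\end{lemma}

\subsection{Factorization of the bias}\label{sec32}

With $\theta_\lambda=\theta^\dagger+\lambda(\theta-\theta^\dagger)$, define
\begin{align*}
\phi(u;\gamma)&=\theta-\theta^\dagger+A^{-1}m(\gamma)+C_1a(\alpha)+C_2c(\beta),\\
\kappa(u,\tilde u;\gamma)&=\int_0^1\{S(u;\theta_\lambda)-S(\tilde u;\theta_\lambda)\}\,{\rm d}\lambda .
\end{align*}
By (C2), both are smooth and are square integrable at $\gamma^\dagger$. The estimating equations give $\PN\phi(\hat\gamma)=\hat\theta-\theta^\dagger$. By the fundamental theorem of calculus, the $i$th summand in \eqref{bN} is $(\hat\theta-\theta^\dagger)'\kappa(u_i,\tilde u_i;\hat\gamma)$. Therefore, with no remainder,
\begin{equation}\label{factor}
b_N=-2\,\{\sqrt N\,\PN\phi(\hat\gamma)\}'\,\{\sqrt N\,\PN\kappa(\hat\gamma)\}.
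\end{equation}

Both functions have zero mean and zero expected derivative at $\gamma^\dagger$. For $\kappa$, this is because exchanging $u$ and $\tilde u$ reverses its sign. For $\phi$, it follows from $\E\psi=0$ and
\[
\E(\partial_\gamma\phi)=\big(\,{\rm Id}-A^{-1}A,\quad A^{-1}\E(\partial_\alpha m)-C_1I_1,\quad A^{-1}\E(\partial_\beta m)-C_2I_2\,\big)=0 .
\]
By the lemma and the central limit theorem, the two factors in \eqref{factor} converge jointly to a centred Gaussian pair $(X,Y)$ with the same covariance as $(\phi,\kappa)$. So $b^{\rm limit}=-2X'Y$. At $\gamma^\dagger$ we have $\kappa=S(u)-S(\tilde u)$, and $\phi(u)$ is centred and independent of $\tilde u$. Consequently
\begin{equation}\label{cov}
\E(b^{\rm limit})=-2\E(\phi'\kappa)=-2\E(\phi'S)=-2\big[\tr\{A^{-1}(B+D_1)\}+D_2+D_3\big],
\end{equation}
where the last step substitutes $\phi=A^{-1}m+C_1a+C_2c$ and uses \eqref{defs}.

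\subsection{Case of one correct model}\label{sec33}

Put $\nu^{(h)}(\theta)=\E\{s^{(h)}(\theta)\mid z\}$. By weak ignorability,
\[
\E\{m(\gamma)\mid z\}=\sum_h\big[\pi^{(h)}w^{(h)}(\alpha)\{\nu^{(h)}(\theta)-\mu^{(h)}(\theta,\beta)\}+\delta\mu^{(h)}(\theta,\beta)\big].
\]
Subtracting $\delta\sum_h\nu^{(h)}(\theta)$ and taking expectations, we get, for $\gamma\in U$,
\begin{equation}\label{product}
\E m(\gamma)-M(\theta)=\E\sum_h\{\pi^{(h)}w^{(h)}(\alpha)-\delta\}\{\nu^{(h)}(\theta)-\mu^{(h)}(\theta,\beta)\}.
\end{equation}
If the assignment model is correct, the first factor vanishes at $\alpha=\alpha^\dagger$. Then $\E m(\theta,\alpha^\dagger,\beta)=M(\theta)$ does not depend on $\beta$, and so $C_2=0$. If the outcome model is correct, the second factor vanishes at $\beta=\beta^\dagger$. Then $\E m(\theta,\alpha,\beta^\dagger)=M(\theta)$ does not depend on $\alpha$, and so $C_1=0$. In either case $M(\theta^\dagger)=\E m=0$ and $A=-\partial_\theta M$. Together with \eqref{cov}, this completes the proof of the main result.

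\begin{theorem}[Theorem 3 of BN, with the corrections listed in Section~\ref{sec41}]
Assume (C1)--(C3), and let at least one working model be correct. Then $\theta^\dagger=\theta^*$, the statistic $b_N$ converges in distribution, and
\[
\E(b^{\rm limit})=-2\big[\tr\{A^{-1}(B+D_1)\}+D_2+D_3\big],
\]
where $A=-\sum_h\E\{\delta\,\partial_\theta s^{(h)}(\theta^*)\}$ and the other terms are given by \eqref{defs}. A correct outcome model gives $D_2=0$, and a correct assignment model gives $D_3=0$.
\end{theorem}

The penalty of the criterion is an estimate of $-\E(b^{\rm limit})$. Every expectation in (C3) and \eqref{defs} involves only observed variables. It can thus be replaced by a sample average at $\hat\gamma$, without knowing which working model is correct.

\section{Comparison with the printed formula}\label{sec4}

\subsection{Terms written by treatment}\label{sec41}

Note that $S=\sum_ht^{(h)}w^{(h)}s^{(h)}$ and $m-S=\sum_h t^{(h)}(d^{(h)}\sum_k\mu^{(k)}-w^{(h)}\mu^{(h)})$. In the products in \eqref{defs}, terms belonging to different treatments vanish. In the remaining terms, ignorability replaces $t^{(h)}$ by $\pi^{(h)}$. This gives the notation of BN:
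\begin{align*}
B&=\sum_h\E\{\pi^{(h)}(w^{(h)})^2s^{(h)}s^{(h)\prime}\},\\
D_1&=\sum_h\E\Big\{\pi^{(h)}w^{(h)}\Big(d^{(h)}\sum_k\mu^{(k)}-w^{(h)}\mu^{(h)}\Big)\nu^{(h)\prime}\Big\},\\
D_2&=\sum_h\tr\{C_1\E(\pi^{(h)}w^{(h)}a^{(h)}\nu^{(h)\prime})\},\qquad
D_3=\sum_h\tr\{C_2\E(\pi^{(h)}w^{(h)}c^{(h)}s^{(h)\prime})\}.
\end{align*}
Two points are matters of reading. BN call $I_1$ and $I_2$ Fisher information matrices, but use them as limits of negative Hessians, which is (C3). Also, $D_3$ is to be read as in the first line of their definition, since $c^{(h)}$ depends on $y^{(h)}$ and cannot leave the conditional expectation given $z$. Apart from this, the statement in the arXiv version of BN differs from the theorem in three ways.
\begin{itemize}
\item[(i)] It omits the factor $-2$, although their Theorems 1 and 2 and their criterion account for it.
\item[(ii)] Its $D_1$ lacks the factor $d^{(h)}$. This makes no difference when all $d^{(h)}=1$.
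\item[(iii)] Its $A$ and $B$ have $e^{(h)}(z;\alpha^\dagger)$ in place of $\pi^{(h)}$. This makes no difference when the assignment model is correct.
\end{itemize}

\subsection{Gaussian example}

None of these changes can be avoided. Let $H=2$, and let $z$, $\epsilon$ and $t^{(1)}$ be independent, with $z,\epsilon\sim{\rm N}(0,1/2)$ and $\E t^{(1)}=\rho\in(0,1)$. Put $y^{(1)}=y^{(2)}=y=z+\epsilon$. Take $f$ to be the ${\rm N}(\theta x^{(h)},1)$ density with $(x^{(1)},x^{(2)})=(1,0)$. As working models, take $e^{(1)}(z;\alpha)=1/\{1+\exp(-\alpha z)\}$ and the ${\rm N}(\beta+z,1/2)$ density. Then $\gamma^\dagger=0$ and the outcome model is correct. The assignment model is correct exactly when $\rho=1/2$.

First let $(d^{(1)},d^{(2)})=(d,0)$ with $d>0$. Then $m(\gamma)=S(u;\theta)=d\,t^{(1)}(y-\theta)$, so $\hat\theta$ is the mean of the treated outcomes. Up to a term free of $\theta$, the weighted log-likelihood is $d$ times their ordinary log-likelihood. The bias must therefore be $d$ times that of AIC, namely $-2d$. The theorem gives this value, with $A=d\rho$, $B=d^2\rho$ and $D_1=D_2=D_3=0$. At $\rho=1/2$, where both models are correct, the printed $D_1$ is $d(1-d)/4$ and the printed formula equals $(d+1)/2$. Taking $d=1$ shows that (i) must be corrected, and taking $d=2$ then shows the same for (ii).

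Next let $(d^{(1)},d^{(2)})=(1,1)$. Here $S=2t^{(1)}y$ and $\phi=z+(2t^{(1)}+1-2\rho)\epsilon$, so that $\E(\phi S)=4\rho-2\rho^2$. The printed terms agree with ours except that $B=4\rho$ is replaced by $2$. Their total is thus $2-2\rho^2$, which is wrong whenever $\rho\ne1/2$. So $B$ must be corrected as in (iii). Once this is done, the first case with $d=1$ and $\rho\neq1/2$ requires $A=\rho$ in place of the printed $1/2$.

\section{Extension}\label{sec5}

\subsection{Inverse-probability-weighted estimation}

Let the assignment model be correct, set $\mu^{(h)}=0$, and delete $\beta$ and $c$. Then $m=S$ at $\gamma^\dagger$, so $D_1=0$. If the propensity score is known, delete $\alpha$ and $a$ too. Formula \eqref{cov} becomes $-2\tr(A^{-1}B)$, which is Theorem~1 of BN. If it is estimated, put $\Lambda_1=-\E(\partial_\alpha m)'$ and $\Lambda_2=\E(Sa')$. Since $A$ and $I_1$ are symmetric, \eqref{cov} becomes
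\[
-2\tr\{A^{-1}(B-\Lambda_2I_1^{-1}\Lambda_1)\}.
\]
This is their Theorem~2, with $A^{-1}$ multiplying both terms as it does in the calculation preceding that theorem.

\subsection{Other losses and estimating equations}

Sections~\ref{sec31} and~\ref{sec32} use only (C1)--(C3), the relation $S=\partial_\theta L$, and the fact that $a$ involves no parameter but $\alpha$ and $c$ none but $\beta$. Hence \eqref{cov} holds even when both working models are wrong, although $\theta^\dagger$ may then differ from $\theta^*$. It also holds for other weights, and when $a$ and $c$ are replaced by other estimating functions of the same dimensions, such as covariate balancing conditions. Finally, no step uses that $f$ is a density. The entire theorem therefore holds with $\log f$ replaced by any loss satisfying the same conditions, as considered in Section~7.1 of BN.

\section{Conclusion}\label{sec6}

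The bias formula behind the doubly robust criterion comes from two identities. The factorization \eqref{factor} gives the formula without any causal assumption. The product \eqref{product} identifies the target and shows which term disappears under each correct model. As in BN, the result concerns the mean of the weak limit of $b_N$, with the weights in the risk fixed at their limit. If $b_N$ is uniformly integrable, the same value is also the limit of $\E(b_N)$.

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\noindent\hspace*{-1.5em}Baba, T., Kanemori, T. and Ninomiya, Y. (2017). A $C_p$ criterion for semiparametric causal inference. \emph{Biometrika} 104, 845--861.

Baba, T. and Ninomiya, Y. (2021). Doubly robust criterion for causal inference. arXiv:2110.14525.

Baba, T. and Ninomiya, Y. (2025). Covariate balancing estimation and model selection for difference-in-differences approach. arXiv:2504.13057.

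Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. \emph{Biometrics} 61, 962--973.

D{\ae}hlen, I., Hjort, N. L. and Hob{\ae}k Haff, I. (2026). The asymptotic effect of tuning parameters. arXiv:2603.27679.

Iyengar, G., Lam, H. and Wang, T. (2023). Optimizer's information criterion: dissecting and correcting bias in data-driven optimization. arXiv:2306.10081.

Konishi, S. and Kitagawa, G. (1996). Generalised information criteria in model selection. \emph{Biometrika} 83, 875--890.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, Vol.~IV, 2111--2245. Elsevier.

Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In \emph{Probability and Statistics: The Harald Cram\'er Volume}, 213--234. Wiley.

Ninomiya, Y. (2022). Information criteria for sparse methods in causal inference. arXiv:2203.15308.

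Pierce, D. A. (1982). The asymptotic effect of substituting estimators for parameters in certain types of statistics. \emph{Annals of Statistics} 10, 475--478.

Platt, R. W., Brookhart, M. A., Cole, S. R., Westreich, D. and Schisterman, E. F. (2013). An information criterion for marginal structural models. \emph{Statistics in Medicine} 32, 1383--1393.

Randles, R. H. (1982). On the asymptotic normality of statistics with estimated parameters. \emph{Annals of Statistics} 10, 462--474.

Rotnitzky, A., Smucler, E. and Robins, J. M. (2021). Characterization of parameters with a mixed bias property. \emph{Biometrika} 108, 231--238.

Scharfstein, D. O., Rotnitzky, A. and Robins, J. M. (1999). Adjusting for nonignorable drop-out using semiparametric nonresponse models. \emph{Journal of the American Statistical Association} 94, 1096--1120.

\endgroup

\end{document}
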